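\documentclass[aps,preprint]{revtex4-1}
\usepackage{amsmath,amssymb}
\newcommand{\e}{{\rm e}}
\renewcommand{\d}{{\rm d}}
\newcommand{\ve}{\varepsilon}
\newcommand{\D}{{\mathcal D}}
\newcommand{\Lc}{{\mathcal L}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\one}{{\mathbf 1}}
\newcommand{\av}[1]{\langle #1\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{Coupling $N$ layers can reduce front diffusion by only a logarithmic factor in weakly noisy laminar neural fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how much noise reduction is guaranteed by reciprocal excitatory coupling between equivalent layers of a stochastic neural field. Each layer has a Heaviside firing rate, an exponential recurrent kernel, and its own spatially homogeneous noise. We work with the nonlinear Langevin system obeyed by the fronts when the coupling and the noise variance tend to zero together. Linear theory predicts that $N$ layers multiply the diffusion coefficient by $1/N$, whatever the interlaminar kernels. For two layers, we prove that the true factor lies between $1/2$ and $2/3$, and that both constants are optimal. For large $N$, we construct an all-to-all network, with a kernel that depends on $N$ and need not be even, whose factor is at least a constant times $1/\log N$. This is the worst possible order. For each $\nu>0$, a factor of at least $N^{-\nu}$ occurs with fixed kernels and bounded total input to each layer, and also with an even kernel that depends on $N$.
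\end{abstract}

\maketitle

\section{Introduction}

Propagating activity is found in many cortical areas \cite{ek}, and a wave can only mark time or position if its motion is reproducible. In neural field models, noise makes a traveling front wander diffusively \cite{bw}. Kilpatrick \cite{k} showed that laminar architecture counteracts this. When two identical layers with independent noise excite one another, his small-noise expansion gives half the diffusion coefficient of one layer. He proposed a nonlinear analysis of the variance as an extension.

Bressloff and Kilpatrick \cite{bk} then formally derived nonlinear Langevin equations for the two fronts, and recovered the earlier variance by linearizing them. Networks of many layers have been analyzed for bumps \cite{kd,pk}. For linear networks in general, Masuda, Kawamura and Kori \cite{mkk} showed that undirected coupling of $N$ units gives exactly the factor $1/N$. They found slower decay when some units dominate, through directed connections or a pacemaker. These results suggest that $1/N$ should be robust if coupling is reciprocal and no layer is distinguished.

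We find the extent to which this holds without linearization. Let $\D$ be the diffusion coefficient of the mean front position, divided by that of an isolated layer. We consider Heaviside fields with spatially homogeneous noise, in the limit where coupling and noise variance are small and comparable. Taking the supremum over reciprocal excitatory networks of equivalent layers, with nonzero coupling, we prove
\begin{align*}
\sup\D=\frac23\quad(N=2),\qquad\qquad \frac{c_0}{\log N}\le\sup\D\le\frac{2}{\log N}\quad(N\text{ large}),
\end{align*}
where $c_0>0$ is an absolute constant. The main result is the lower bound $c_0/\log N$. The matching upper bound is a standard application of hypercontractivity \cite{t,c}, included to show that the example is extremal. The extremal kernel depends on $N$ and need not be even. Two further examples show that no power law $\D\le CN^{-\nu}$, with a universal $\nu>0$, can be rescued by fixing the kernels or by requiring them to be even.

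The examples are designed so that a rare straggling front delays all the others. This idea comes from fronts in populations that reproduce and compete. There, rare excursions lead to diffusion of order $(\log N)^{-3}$ for pulled fronts \cite{bdmm,m}, and to anomalous powers of $N$ for semi-pushed fronts \cite{bhk}. Our units have only additive noise and pairwise attraction. We also use the exponential interaction of Bouchaud and M\'ezard \cite{bm}, and the Cram\'er--Rao inequality in its fluctuation--response form \cite{ds}.

Section \ref{mod} introduces the model and derives the limiting equations. Section \ref{two} treats two layers. We construct the extremal network in section \ref{all}, and the networks with restricted kernels in section \ref{fix}.

\section{Neural field model with $N$ layers}\label{mod}

\subsection{Effective equations for the fronts}

We extend the excitatory model of \cite{k} to layers $j=1,\dots,N$ on the real line:
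\begin{align}
\d u_j=\Big[-u_j+w*H(u_j-\theta)+\ve\sum_{k\ne j}w_{jk}*H(u_k-\theta)\Big]\d t+\ve^{1/2}\d W_j(t).\label{field}
\end{align}
Here $H$ is the Heaviside function, $0<\theta<1/2$, $w(x)=\e^{-|x|}/2$, and the $W_j$ are independent standard Brownian motions. The kernels $w_{jk}$ are nonnegative, bounded and integrable. All our networks are \emph{symmetric}: $w_{jk}=w_{kj}$, and the permutations preserving the kernels act transitively on the layers. Each layer starts from the deterministic front, located at the origin, whose speed is $c=1/(2\theta)-1$.

The coupling in \cite{k} has order $\ve^{1/2}$, so it dominates the noise and keeps the fronts close. At order $\ve$, their separations are of order one. We now derive the resulting equation, which is of the type obtained formally in \cite{bk}.

Write $G(x)=\int_x^\infty w$ and $G_{jk}(x)=\int_x^\infty w_{jk}$, and let $\d\Phi_j=-\Phi_j\d t+\ve^{1/2}\d W_j$ with $\Phi_j(0)=0$. If layer $j$ is active on $(-\infty,x_j(t))$, with $x_j(t)=ct$ for $t\le0$, then integrating (\ref{field}) gives the threshold condition
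\begin{align*}
\theta&=\Phi_j(t)+\int_0^\infty\e^{-s}G(x_j(t)-x_j(t-s))\,\d s+\ve I_j(t),\\
I_j(t)&=\sum_{k\ne j}\int_0^t\e^{-s}G_{jk}(x_j(t)-x_k(t-s))\,\d s.
\end{align*}
The right side has strictly negative derivative in $x_j(t)$ and is Lipschitz in the past positions. A contraction argument therefore gives unique continuous $x_j$ as long as they stay bounded.

Define $y_j$ by $2\theta\e^{y_j(t)}=\int_0^\infty\e^{-s+x_j(t-s)}\d s$. Since $G(x)=\e^{-x}/2-(\cosh x-1)\one_{x<0}$, the threshold condition reads
\begin{align*}
\theta\e^{y_j-x_j}=\theta-\zeta_j,\qquad\zeta_j=\Phi_j+\ve I_j-r_j,
\end{align*}
where $r_j$ is the contribution of $\cosh x-1$. With $\sigma=1/(2\theta^2)$, this gives
\begin{align}
\dot y_j=-1+\frac1{2(\theta-\zeta_j)}=c+\sigma\zeta_j+\frac{\zeta_j^2}{2\theta^3}+O(|\zeta_j|^3).\label{ydot}
\end{align}
While all $|\zeta_j|\le\ve^{2/5}$, both $x_j-y_j$ and $\dot y_j-c$ are $O(\ve^{2/5})$. Then $x_j(t)-x_j(t-s)\ge cs/2-O(\ve^{2/5})$, so $r_j=O(\ve^{6/5})$. For fixed $T$, all $|\Phi_j|$ stay below $\ve^{2/5}/2$ on $[0,T/\ve]$ with probability tending to one. On that event the bound on $\zeta_j$ persists throughout the interval, $\zeta_j^2=\Phi_j^2+o(\ve)$, and
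\begin{align*}
I_j(t)=\sum_{k\ne j}\int_0^\infty\e^{-s}G_{jk}(y_j(t)-y_k(t)+cs)\,\d s+O(\ve^{2/5}+\e^{-t}).
\end{align*}
Moreover, $\int_0^{t/\ve}\Phi_j=\ve^{1/2}W_j(t/\ve)+o(1)$ and $\int_0^{t/\ve}\Phi_j^2=t/2+o(1)$ in probability, uniformly for $t\le T$. Set
\begin{align}
\omega_{jk}(y)=\frac{c^2}{\sigma}w_{jk}(cy),\qquad g_{jk}(y)=\int\omega_{jk}(z)\min(1,\e^{y-z})\,\d z,\label{g}
\end{align}
so that $\sigma\int_0^\infty\e^{-s}G_{jk}(cy+cs)\d s=\sigma\int w_{jk}-(\sigma^2/c)g_{jk}(y)$. Integrating (\ref{ydot}) and applying Gronwall's inequality proves the following.

\begin{proposition}
Fix a symmetric network and let $t_\ve=c^2t/(\sigma^2\ve)$. As $\ve\to0$, the delays $t_\ve-x_j(t_\ve)/c$ converge in law, uniformly on bounded intervals of $t$, to $X_j(t)-\gamma t$. Here $\gamma$ is a constant and
\begin{align}
\d X_j=\sum_{k\ne j}g_{jk}(X_k-X_j)\,\d t+\d B_j,\qquad X_j(0)=0,\label{sde}
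\end{align}
with independent standard Brownian motions $B_j$.
\end{proposition}

The rest of the paper concerns (\ref{sde}). A bar denotes the average over layers, angle brackets denote expectation, and
\begin{align*}
\D=\liminf_{t\to\infty}\frac{\Var\bar X(t)}t,\qquad S=\max_jX_j-\min_jX_j,\qquad\ell=\log N.
\end{align*}
An isolated layer has $\D=1$. By symmetry $\Var X_j\ge\Var\bar X$, so lower bounds on $\D$ also apply to each front. If we linearize the $g_{jk}$ at zero, the drift of $\bar X$ is constant and $\D=1/N$.

Adding the same constant to every drift does not change $\D$. Neither does replacing each $g(y)$ by $g(y/b)/b$, which replaces $X(t)$ by $bX(t/b^2)$. Since (\ref{g}) is inverted by $\omega=g'-g''$, we may use any bounded increasing $g$ with bounded Lipschitz derivative and $g''\le bg'$ for some $b>0$. We call such a $g$ \emph{admissible}.

\subsection{Comparison and locking}

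Let $\tilde X$ solve (\ref{sde}) with the same noise as $X$ and extra drifts $h_j\ge0$. Then $\Delta=\tilde X-X$ satisfies
\begin{align}
\dot\Delta_j=\sum_k\kappa_{jk}(t)(\Delta_k-\Delta_j)+h_j,\label{cmp}
\end{align}
where $\kappa_{jk}\ge0$ is the mean of $g_{jk}'$ between $X_k-X_j$ and $\tilde X_k-\tilde X_j$. In particular, $\min_j\Delta_j$ never decreases.

Suppose next that the network is \emph{all-to-all}, meaning $g_{jk}=g$ for all pairs, and that $g(x_0)-g(-x_0)\ge\beta>0$. When $X_j-X_k\ge x_0$, this gap has drift at most $-\beta$, because every third layer contributes a nonpositive term. With $B=B_j-B_k$, we obtain
\begin{align}
X_j(t)-X_k(t)&\le x_0+\sup_{u\le t}\,[B(t)-B(u)-\beta(t-u)],\nonumber\\
\Pr(S(t)>x_0+y)&\le N^2\e^{-\beta y}.\label{lock}
\end{align}
Similarly, $\Theta=\sum_{j,k}\cosh(\beta(X_j-X_k)/2)$ has drift at most $\text{const}-\beta^2\Theta/8$. A nondegenerate diffusion with bounded Lipschitz drift and such a Lyapunov function converges exponentially in total variation to a unique stationary law, with prefactor proportional to the initial value of $\Theta$ \cite{mt}. This applies to the gaps. Hence, for all-to-all networks, the lower limit defining $\D$ is a limit, and the tail bound in (\ref{lock}) also holds in the stationary state.

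\subsection{Standard bounds on the variance}

Every symmetric network with $N\ge2$ satisfies
\begin{align}
\frac1N\le\frac{\Var\bar X(t)}t\le\frac2{\log N}.\label{std}
\end{align}
The first inequality holds because $\bar X-\bar B$ depends only on the processes $B_j-\bar B$, which are independent of $\bar B$.

For the second we follow \cite{t,c}. Let $\pi_j(s)$ be the derivative of $\bar X(t)$ with respect to an impulse in layer $j$ at time $s$. By (\ref{cmp}), $\pi_j\ge0$ and $\sum_j\pi_j=1$. By symmetry, $\av{\pi_j}=1/N$. Let $P_u$ be the Ornstein--Uhlenbeck semigroup on Wiener space. The Gaussian variance identity and the hypercontractive inequality $\|P_{u/2}F\|_2\le\|F\|_{1+\e^{-u}}$ give
\begin{align*}
\Var\bar X(t)=\sum_j\int_0^t\!\!\int_0^\infty\e^{-u}\|P_{u/2}\pi_j(s)\|_2^2\,\d u\,\d s\le t\int_0^1N^{1-2/(1+r)}\d r\le\frac{2t}{\log N}.
\end{align*}

\section{Dual layer network}\label{two}

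We begin with the architecture of \cite{k}, taking $N=2$ and a nonzero kernel. Put
\begin{align*}
b(x)=g(x)-g(-x),\qquad h(x)=g(x)+g(-x).
\end{align*}
The gap $X_1-X_2$ has drift $-b$, and $X_1+X_2$ has drift $h$, both evaluated at the gap. Their noises are independent, each with variance rate $2$. The stationary gap $\xi$ has the even density $m(x)\propto\exp(-\int_0^xb)$, which is largest at zero. Define the odd function
\begin{align*}
\psi(x)=\frac1{m(x)}\int_x^\infty[h(y)-\av{h(\xi)}]\,m(y)\,\d y.
\end{align*}
For $x>0$ we have $2m(x)\psi(x)=\Cov(h(\xi),\one_{|\xi|>x})$.

Both $|b|+h=2g(|x|)$ and $|b|-h=-2g(-|x|)$ are nondecreasing in $|x|$, so both have nonnegative covariance with this indicator. Writing $p(x)=\Pr(|\xi|>x)$ and using $bm=-m'$, we find
\begin{align}
|\psi(x)|\le\frac{\Cov(|b(\xi)|,\one_{|\xi|>x})}{2m(x)}=1-p(x)\frac{m(0)}{m(x)}\le1-p(x).\label{psi}
\end{align}
The last inequality is strict for large $x$. Since $p(|\xi|)$ is uniform on $[0,1]$, it follows that $\av{\psi(\xi)^2}<1/3$.

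By It\^o's formula, $X_1+X_2-\av{h(\xi)}t+\int_0^{X_1-X_2}\psi$ is a martingale with variance rate $2+2\psi^2$. The integral has bounded variance by (\ref{lock}). Thus
\begin{align*}
\D=\tfrac12\big[1+\av{\psi(\xi)^2}\big].
\end{align*}
The admissible choice $g=\tanh$ has $h=0$ and $\D=1/2$.

To approach the other extreme, take the even kernel $\omega=R\,\one_{R\le|y|\le R+1}$ and let $R\to\infty$. On $[-R,R]$ we have $g(y)=R+A\e^y$, with $A=(1-\e^{-1})R\e^{-R}$. Hence $m(x)=(1+o(1))/(2R)$ uniformly for $|x|\le R-2\log R$, and $\Pr(|\xi|>R)\le\e^{-R/2}$. The function $h-|b|-2R$ is bounded in absolute value by $2A$ on $[-R,R]$ and by $2R$ everywhere. Replacing $h$ by $|b|$ therefore changes the covariance by an exponentially small amount. The identity in (\ref{psi}) now gives $\psi=1-p+o(1)$ on $(0,R-2\log R]$, so $\av{\psi(\xi)^2}\to1/3$.

\begin{theorem}\label{thm2}
For two symmetrically coupled layers with a nonzero excitatory kernel, the system (\ref{sde}) has $1/2\le\D<2/3$. The lower value is attained, and the upper value is approached by even kernels.
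\end{theorem}

\section{All-to-all network}\label{all}

\subsection{Choice of interlaminar coupling}

We now show that the upper bound in (\ref{std}) has the correct order. We build a family of kernels whose members differ appreciably only in the force on a rare straggler, yet have measurably different mean speeds. This forces a large variance for some member of the family.

Fix a small constant $\delta$ and a large constant $\Lambda$, to be chosen in that order, and take $N$ large. Set
\begin{align*}
\alpha=\frac{\delta}{N\ell^2},\qquad\eta_0=\frac1{N\ell},\qquad\eta\in[\eta_0,\Lambda\eta_0],\qquad L=\frac35\ell,
\end{align*}
and define
\begin{align}
g(y)=\frac1N\Big[\frac12\e^y+\alpha\e^{4y}-\eta\e^{-2y}\Big],\qquad|y|\le L.\label{geta}
\end{align}
Continue each exponential outside $[-L,L]$ so that its derivative is continuous and proportional to $\e^{-|y|}$ on each side. Then $g$ is admissible, affine in $\eta$, and bounded by a power of $N$. We include the constant term $k=j$ in the drift.

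The first term in (\ref{geta}) is the interaction of \cite{bm}, and holds most fronts in a tight group. The second lets a distant straggler delay that group. The third pulls the straggler back.

Introduce the variables
\begin{align*}
q=\log\Big(\frac1N\sum_j\e^{X_j}\Big),\qquad z_j=\e^{X_j-q},\qquad M_r=\frac1N\sum_jz_j^r.
\end{align*}
Then $M_1=1$, $z_j\le\min(N,\e^S)$, and $M_r\ge1$ for $r<0$. When $S\le L$, the drift of $X_j$ is
\begin{align}
\frac1{2z_j}+\alpha M_4z_j^{-4}-\eta M_{-2}z_j^2.\label{drift}
\end{align}
Let $\Lc$ be the generator with drift (\ref{drift}) everywhere. Since $\partial_jq=z_j/N$, It\^o's formula gives
\begin{align}
\Lc q&=1+\alpha M_4M_{-3}-\eta M_{-2}M_3-\frac{M_2}{2N},\label{Lq}\\
\Lc M_r&=\frac r2M_{r-1}+\frac{r(r-2)}2M_r-r\alpha M_4(M_rM_{-3}-M_{r-4})\nonumber\\
&\quad-r\eta M_{-2}(M_{r+2}-M_rM_3)+\frac1N\Big[\frac{r(r+1)}2M_rM_2-r^2M_{r+1}\Big],\label{LM}\\
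|\nabla M_r|^2&=\frac{r^2}N\big(M_{2r}-2M_rM_{r+1}+M_r^2M_2\big).\label{grad}
\end{align}

The moment $M_r$ is the mean of $z^{r-1}$ under the probability weights $z_j/N$, and monotone functions of $z$ with the same direction are positively correlated. Consequently, the terms containing $\alpha$ and $\eta$ in (\ref{LM}) are nonpositive for $r\ge1$ and for $r<0$. For $r\ge1$, the last bracket is also nonpositive, and $|\nabla M_r|^2\le2r^2M_{2r}/N$.

\subsection{Stationary distribution of the fronts}

Until the last step of this section, expectations refer to the stationary gaps. Constants $C$ and $C_r$ do not depend on $\delta$, $\Lambda$ or $\eta$, once $N$ is large. We call a quantity \emph{negligible} if it is $O(N^{-m})$ for every $m$.

Because $\alpha\e^{4L}/N=\delta N^{2/5}/\ell^2$, we can use (\ref{lock}) with $x_0=L-1$ and $\beta=N^{1/3}$. The event $S>L$ therefore contributes negligibly to the mean of any function bounded by a fixed power of $N\e^S$. All test functions $F$ below are functions of the gaps that obey such a bound, together with two derivatives. Stationarity thus implies that $\av{\Lc F}$ is negligible.

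For $r<0$, Jensen's inequality gives $M_{r-1}\ge M_r^{1+1/|r|}$. For $1<r<2$ it gives $M_{r-1}\le1$. Using also $M_2\le N$, we obtain from (\ref{LM})
\begin{align}
\Lc M_r\le C_r-M_r\quad(r<0),\qquad\Lc M_r\le\frac r2\big[1-(2-r)M_r\big]\quad(1<r<2).\label{lyap}
\end{align}
Hence each negative moment has bounded mean. Taking $r=2-1/\ell$ and noting that $z_j^{1/\ell}\le\e$, we also get
\begin{align}
\av{M_2}\le3\ell.\label{M2}
\end{align}

Next let $M$ be either $M_{-3}$ or $M_{5/4}$. By (\ref{lyap}), $\Lc M\le(C-M)/3$. When $S\le L$, all $z_j\le N^{3/5}$, so (\ref{grad}) gives
\begin{align*}
|\nabla M_{-3}|^2\le18N^{-2/5}M_{-6},\qquad|\nabla M_{5/4}|^2\le4N^{-1/10}.
\end{align*}
Since $M_{-6}^m\le M_{-6m}$, it follows that $\av{|\nabla M|^{2m}}=O(N^{-m/10})$ for each integer $m\ge2$. Stationarity applied to $(M-C)_+^{2m}$ yields
\begin{align*}
\av{(M-C)_+^{2m}}\le3m\av{(M-C)_+^{2m-2}|\nabla M|^2}+\text{negligible}.
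\end{align*}
By Young's inequality, the left side is $O(N^{-m/10})$. As $m$ is arbitrary, $\Pr(M>C+1)$ is negligible. In computing means we may therefore assume
\begin{align}
1\le M_{-2}\le M_{-3}\le C,\qquad M_2M_3\le M_{5/4}^{12/11}M_4^{10/11}\le\tfrac12M_4+C,\label{good}
\end{align}
where we used H\"older's inequality for $M_2M_3$.

At $r=2$ the linear term in (\ref{LM}) vanishes, leaving
\begin{align}
\Lc M_2=1-2\alpha M_4(M_2M_{-3}-M_{-2})-2\eta M_{-2}(M_4-M_2M_3)-\frac{4M_3-3M_2^2}N.\label{flux}
\end{align}
Under (\ref{good}), this implies
\begin{align*}
\Lc M_2\le2-\eta M_4,\qquad\Lc(M_2^2)\le4M_2-2\eta M_2M_4+8M_4/N.
\end{align*}
Taking means, and using (\ref{M2}) and $N\eta\ge1/\ell$, we find
\begin{align}
\eta\av{M_4}\le3,\qquad\eta\av{M_2M_4}\le19\ell.\label{up}
\end{align}
In particular, $\av{M_3}\le\av{M_4}^{2/3}\le(3/\eta)^{2/3}=o(N)$.

In the other direction, (\ref{good}) and (\ref{flux}) give
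\begin{align*}
\Lc M_2\ge1-C\alpha M_2M_4-C\eta M_4-4M_3/N.
\end{align*}
By (\ref{up}), $\alpha\av{M_2M_4}\le19\delta$. We fix $\delta$ so that $19C\delta\le1/4$. Then there is an absolute constant $c_1>0$ with
\begin{align}
\eta\av{M_4}\ge c_1.\label{low}
\end{align}

\subsection{Calculating a lower bound on front diffusion}

Let $V(\eta)=\lim_{t\to\infty}\av{\bar X(t)}/t$. Since $q-\bar X$ is a function of the gaps, $V$ equals $\av{\Lc q}$ up to a negligible error. The last two terms of (\ref{Lq}) have mean $o(1/\ell)$. Thus (\ref{good}), (\ref{up}) and (\ref{low}) give
\begin{align*}
c_1\frac\alpha\eta-o(1/\ell)\le V(\eta)-1\le C_1\frac\alpha\eta
\end{align*}
for an absolute constant $C_1$. Choose $\Lambda=4C_1/c_1$. Because $\alpha/\eta_0=\delta/\ell$,
\begin{align}
V(\eta_0)-V(\Lambda\eta_0)\ge\frac{c_1\delta}{2\ell}.\label{dV}
\end{align}

Let $-\varphi_j$ be the derivative of the drift of $X_j$ with respect to $\eta$. It is bounded by a power of $N$, and equals $M_{-2}z_j^2$ when $S\le L$. The stationary Fisher information per unit time therefore satisfies
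\begin{align*}
J(\eta)=\sum_j\av{\varphi_j^2}\le CN/\eta.
\end{align*}

Now return to the process started at zero. Girsanov's theorem gives
\begin{align*}
\partial_\eta\av{\bar X(t)}=-\Cov\Big(\bar X(t),\sum_j\int_0^t\varphi_j\,\d B_j\Big).
\end{align*}
Apply the Cauchy--Schwarz inequality, integrate over $\eta$, divide by $t$, and let $t\to\infty$. The integrand converges by ergodicity, and is bounded by (\ref{std}) and the boundedness of $\varphi_j$. We obtain
\begin{align*}
V(\eta_0)-V(\Lambda\eta_0)\le\int_{\eta_0}^{\Lambda\eta_0}\sqrt{\D(\eta)J(\eta)}\,\d\eta\le C\sqrt{\frac\Lambda\ell}\;\sup_\eta\sqrt{\D(\eta)}.
\end{align*}
Comparison with (\ref{dV}) proves our main result.

\begin{theorem}\label{main}
There is an absolute constant $c_0>0$ with the following property. For all sufficiently large $N$ there is an all-to-all network, with the same excitatory kernel between every pair of layers, for which the system (\ref{sde}) has
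\begin{align*}
\D\ge\frac{c_0}{\log N}.
\end{align*}
The kernel depends on $N$ and is not required to be even. By (\ref{std}), the order $1/\log N$ cannot be exceeded by any symmetric network.
\end{theorem}

The fronts in this network are locked, in that their gaps have a stationary law. Linearizing the same network gives $\D=1/N$, which is too small by a factor of order $N/\log N$.

\section{Networks with restricted kernels}\label{fix}

\subsection{Choice of interlaminar coupling}

We next ask whether a power law returns if the kernels are fixed, or if they are even. Take a $d$-regular vertex-transitive graph on the layers, and set
\begin{align}
\omega_{jk}=\frac{\omega_0}N+\omega_1\one_{j\sim k},\qquad\omega_0(y)=\frac a{\pi(1+y^2)},\qquad0<a\le\frac1{60}.\label{net}
\end{align}
The interaction associated with $\omega_0$ by (\ref{g}) satisfies $0\le g_0\le a$ and $g_0'(y)\ge c_2/(1+y^2)$. In this section $c_2,c_3,c_4$ are positive constants depending on $a$.

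Let $O$ be the range of a standard Brownian motion over a unit interval. Fix $K_0$ with $4\av{\e^O}\le\e^{K_0}$, and put $K=K_0+100$ and $R=\log(2Kd/a)$. We consider two cases.

\emph{Fixed kernels.} Take $\omega_1=K\one_{[R-1,R]}$. Whenever $d-1$ is a prime congruent to $1$ modulo $4$, there are infinitely many $d$-regular Cayley graphs whose adjacency eigenvalues, apart from the simple eigenvalue $d$, have modulus at most $2\sqrt{d-1}$ \cite{lps}. Use these graphs, with $d$ fixed so large that $(1+a)(R+K_0)<(1+2a)\log(d/4)$.

Let $n=\lceil(1+a)\ell/\log(d/4)\rceil$. After $n$ steps, the law of a random walk has squared Euclidean distance at most $(4/d)^n\le N^{-1-a}$ from the uniform law. Each unreached vertex contributes $N^{-2}$ to that distance. So every ball of radius $n$ misses at most $N^{1-a}$ vertices.

\emph{Even kernel.} Use the complete graph, with $d=N-1$ and $n=1$. Take $\omega_1=A\one_{\ell^2\le|y|\le\ell^2+1}$, and subtract the constant $A$ from its interaction $g_1$. Choose $A$ so that $g_1(y)=(a/d)\e^y$ for $|y|\le\ell^2$.

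In both cases, for large $N$, every ball of radius $n$ contains more than half of the layers, and
\begin{gather}
n(R+K_0)+K_0\le(1+2a)\ell,\label{rad}\\
g_1(y)\le\frac ad\e^y,\qquad g_1(R)\ge K,\qquad g_1(-\ell^2)\ge0,\qquad g_1(y)+g_1(-y)\ge0.\nonumber
\end{gather}
The last inequality shows that $\bar X-\bar B$ is nondecreasing. The upper bound on $g_1$ shows that
\begin{align}
\e^{-(1/2+2a)t}\sum_j\e^{X_j(t)}\ \text{ is a supermartingale, so }\ \av{\bar X(t)}\le(\tfrac12+2a)t.\label{super}
\end{align}

\subsection{Propagation of a delay between layers}

Let $i=j_0,\dots,j_m=j$ be a path of distinct layers, and let $s<t$. We allow an extra drift in layer $i$. Suppose that all interaction terms are nonnegative on $[s,t]$. We claim that
\begin{align}
X_j(t)\ge{}&\min\Big\{\inf_{s\le u\le t}[X_i(u)+100(t-u)],\ \min_kX_k(s)+100(t-s)\Big\}\nonumber\\
&-m(R+K_0)-K_0-\zeta,\label{casc}
\end{align}
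where $\zeta\ge0$ depends only on the noise increments after time $s$, and $\av{\e^\zeta}\le2$.

To see this, start in layer $j_m$ at time $t$ and go backward in time. Move from $j_p$ to $j_{p-1}$ as soon as $X_{j_p}\ge X_{j_{p-1}}-R$. Until then, layer $j_p$ has drift at least $K$. Stop on reaching layer $i$ or time $s$, and call the stopping time $u$. Each move loses at most $R$.

It remains to bound the noise collected along this route. Divide $[s,t]$ into intervals of unit length, starting from $t$, and call a pair consisting of a layer and an interval a cell. The route visits a directed lattice path of at most $m+1+t-u$ cells. There are at most $2^{p-1}$ such paths with $p$ cells. Let $\zeta$ be the positive part of the largest sum, over these paths, of the Brownian range in each cell minus $K_0$. Then $\av{\e^\zeta}\le1+\sum_{p\ge1}2^{p-1}4^{-p}\le2$. The collected noise is at least $-K_0(m+1+t-u)-\zeta$, which proves (\ref{casc}).

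We also need the fronts to stay together. With $T=10\ell$, we claim that
\begin{align}
\Pr\big(S\le100\ell\text{ throughout }[s,s+T]\big)=1-o(1),\quad\text{uniformly in }s.\label{tight}
\end{align}
For the even kernel, use (\ref{lock}) with $x_0=2\ell$ and $\beta=1$. With probability $1-O(1/N)$, all the suprema there are at most $3\ell$ at time $s$, and every $B_j-B_k$ has range at most $90\ell$ on $[s,s+T]$.

For fixed kernels, all drifts are nonnegative and the diameter is at most $2n$. Given the past at time $s$, the following hold together with probability at least $1-4\e^{-y}$. By (\ref{super}), the maximum rises by at most $\ell+T+y$ during $[s,s+T]$. The layer $i$ that was maximal at time $s$ falls by at most $T+y$. The variables $\zeta$ for shortest paths from $i$ to the other layers are all at most $\ell+y$. Then (\ref{rad}) and (\ref{casc}) give
\begin{align*}
S(s+T)\le\max\{25\ell,\,S(s)-25\ell\}+3y.
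\end{align*}
Hence $\av{\e^{S(s+T)/6}}\le C\big(N^{25/6}+N^{-25/6}\av{\e^{S(s)/6}}\big)$. By induction, $\av{\e^{S(kT)/6}}\le2CN^{25/6}$ for all integers $k\ge0$, so $S(kT)\le31\ell$ with probability $1-O(1/N)$. With the same probability, during the next $2T$ units of time the maximum rises, and the minimum falls, by at most $2T+2\ell$. This proves (\ref{tight}).

\subsection{Noise-induced motion of the coupled fronts}

Divide time into windows of length
\begin{align*}
\tau=\frac{(1+3a)\ell}{1/2-3a}\in[2\ell,3\ell].
\end{align*}
Fix a layer $i$ and a window $[s,s+\tau]$, with $s=m\tau$. Let $\tilde X$ receive the extra drift $1-a$ in layer $i$ during this window. By (\ref{cmp}), $\Delta=\tilde X-X$ satisfies $0\le\Delta_j\le\tau$.

Let $\mathcal A$ be the event in (\ref{tight}). On $\mathcal A$, the gaps of $\tilde X$ in the window are at most $103\ell$, so (\ref{casc}) applies to $\tilde X$. For $j$ within distance $n$ of $i$, and $t\in[s+\tau-1,s+\tau]$, it gives
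\begin{align*}
\Delta_j(t)\ge X_i(s)-X_j(t)+(1-a)(\tau-1)-(1+2a)\ell-O_i-\zeta.
\end{align*}
Here $O_i$ is the range of $B_i$ in the window, and has mean $O(\ell^{1/2})$.

The event $\mathcal A$ is invariant under the symmetries of the network. On taking means over $\mathcal A$, we may thus replace $X_i$ and $X_j$ by $\bar X$. Using that $\bar X-\bar B$ is nondecreasing, and that more than half of the layers $j$ qualify, we get
\begin{align}
\av{\bar\Delta(t)\one_{\mathcal A}}\ge\tfrac12e_m-o(\ell),\qquad e_m=(1-a)\tau-(1+2a)\ell-\av{\bar X(s+\tau)-\bar X(s)}.\label{gain}
\end{align}
The error is uniform in $m$. By (\ref{super}), the average of $e_m$ over any initial run of windows is at least $a\ell$.

The kernel $\omega_0$ makes part of this delay permanent. On $\mathcal A$, every rate in (\ref{cmp}) is at least a constant times $1/(N\ell^2)$ during the window. Applying (\ref{cmp}) at a minimizing layer gives
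\begin{align}
\min_j\Delta_j(s+\tau)\ge\frac{c_3}{\ell^2}\int_{s+\tau-1}^{s+\tau}\bar\Delta(t)\,\d t,\label{perm}
\end{align}
and the minimum does not decrease afterward.

We now let the noise supply the extra drift. Put $\xi=B_i(s+\tau)-B_i(s)$ and $E_{im}=\{\xi\ge\tau\}$. Since $\tau/2\le(1+10a)\ell$, this event has probability
\begin{align*}
p=\e^{-\tau/2-o(\ell)}\ge N^{-1-10a-o(1)}.
\end{align*}
By quantile coupling, there is $\xi'\ge\max(\xi,\tau)$ with the law of $\xi$ given $E_{im}$. A Brownian bridge is independent of its endpoint, so adding the constant drift $(\xi'-\xi)/\tau$ in the window realizes the noise conditioned on $E_{im}$. This drift is nonnegative, and it is at least $1-a$ with probability $1-o(1)$. Combining (\ref{cmp}), (\ref{gain}) and (\ref{perm}), we obtain for every $t\ge s+\tau$
\begin{align*}
\gamma_{im}:=\av{\bar X(t)\mid E_{im}}-\av{\bar X(t)}\ge\frac{c_3}{2\ell^2}\,[e_m-o(\ell)].
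\end{align*}

The events $E_{im}$ are independent. Bessel's inequality, followed by the Cauchy--Schwarz inequality, therefore gives
\begin{align*}
\Var\bar X(t)\ge p\sum_{i=1}^N\ \sum_{0\le m<\lfloor t/\tau\rfloor}\gamma_{im}^2\ge pN\Big\lfloor\frac t\tau\Big\rfloor\frac{c_4}{\ell^2}.
\end{align*}
Thus $\D\ge N^{-10a-o(1)}$. Taking $11a\le\nu$ proves the following.

\begin{theorem}\label{thm3}
For every $\nu>0$, the system (\ref{sde}) has $\D\ge N^{-\nu}$ in each of the following settings.

(a) For infinitely many $N$, on symmetric networks of the form (\ref{net}) in which the degree $d$ and both kernels depend only on $\nu$. The total interlaminar weight received by a layer is bounded independently of $N$. The kernel $\omega_1$ is not even.

(b) For all sufficiently large $N$, on an all-to-all network with an even, positive kernel that depends on $N$.
\end{theorem}

\section{Discussion}

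We have identified the noise reduction that reciprocal excitation between equivalent layers guarantees in the effective equations (\ref{sde}). Two layers always remove more than a third of the diffusion coefficient, and at most the half found in \cite{k}. With many layers, the guaranteed reduction is only logarithmic. Any stronger general statement must restrict the kernels or the wiring. Theorem \ref{thm3} shows that neither bounded total input nor evenness alone yields a universal power law.

These results are consistent with the asymptotics of \cite{k}, where the number of layers is fixed and coupling dominates noise. We take $\ve\to0$ first, then $t\to\infty$, and finally $N\to\infty$. We make no claim about infinite times in (\ref{field}) at fixed $\ve$.

Several questions remain. Our examples use connections displaced far from the presynaptic position, and they do not determine the worst case for the exponential interlaminar kernel of \cite{k}. We also do not know whether a single example can satisfy both restrictions in Theorem \ref{thm3}, or whether bounded total input permits the order $1/\log N$. Finally, the comparison principle (\ref{cmp}) is not available for the traveling pulses of \cite{k}, so those would require a different argument.

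\end{document}
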